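# Best possible rates for the Sharpe ratio in filtered long-memory stochastic volatility models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ho (2006) studied returns obtained by applying a summable linear filter to a long-memory stochastic volatility sequence with memory exponent $\beta\in(1/2,1)$. The sample Sharpe ratio then converges at the rate $n^{\beta-1/2}$, whatever the filter. We determine how far other estimators can improve on this rate when the filter is known. We work under moment conditions, and our lower bounds also require smooth innovation densities and a spectral condition on the log-volatility. For nondecreasing $L_n$, a mean squared error of order $L_n/n$ is attainable for some causal summable filter if and only if $\sum 1/(nL_n)<\infty$. Thus long memory can cost little more than a logarithm, but the $\sqrt n$ rate is never reached. It is reached for a suitable two-sided filter. Among invertible filters the best rate is $n^{(4\beta-1)/6}$, up to logarithms. More generally, we find the best exponent in terms of the decay of the filter and the integrability of its reciprocal gain.

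## 1. Introduction

Asset returns are nearly uncorrelated, while their squares remain correlated over very long lags. The long-memory stochastic volatility (LMSV) model of Breidt, Crato and de Lima [3] has both properties. With a convenient normalization it reads

$$r_t=\sigma v_t\varepsilon_t,\qquad v_t=\frac{e^{x_t}}{(Ee^{2x_0})^{1/2}},\qquad x_t=\sum_{i\ge0}a_iz_{t-i},\tag{1.1}$$

where $a_i\sim C_0i^{-\beta}$, $C_0\ne0$ and $1/2<\beta<1$. To allow for serial correlation in the returns, Ho [5] passes this sequence through a summable filter. Including a mean, the returns and their Sharpe ratio are

$$y_t=\mu+\sum_jb_jr_{t-j},\qquad SR=\frac{\mu-r_f}{\sigma\|b\|_2},\tag{1.2}$$

where $r_f$ is the risk-free rate. Throughout, a *filter* is a nonzero real summable sequence. It is *causal* if $b_j=0$ for $j<0$, as in [5]. A causal filter is *invertible* if $\sum b_j\zeta^j\neq0$ for $|\zeta|\le1$.

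Lo [8] obtained the $\sqrt n$-normality of the sample Sharpe ratio for weakly dependent returns. Ho showed that under (1.1) and (1.2) the rate falls to $n^{\beta-1/2}$. Related work suggests that the loss is unavoidable. The same rate is optimal for the mean of a fractional process, by Adenstedt [1] for linear estimators and by Hallin, Taniguchi, Serroukh and Choy [4] in general. Recently Zhang and Xiao [14] proved local asymptotic normality for an unfiltered Gaussian fractional stochastic volatility model, again with this rate for the level of the volatility.

In those results each observation involves the long-memory process at one date. Under (1.2), a sample of length $n$ also contains weak echoes of the remote past, and the volatilities of distant periods are almost uncorrelated. The purpose of this paper is to measure how much these echoes can be worth. We prove a lower bound for every causal filter and construct filters showing that it is sharp.

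Several tools come from elsewhere. Long filters were used by Wornell [13] to average out fading in communication channels. There the filter precedes the random gain and preserves energy, whereas ours follows the gain and must be summable. We also use Rudin–Shapiro polynomials [10] and an infinite product in the manner of Ingham [7]. The lower bound divides a perturbation among independent sources of noise, as in Stam [12], and uses Stein kernels to represent scores, as in Nourdin, Peccati and Swan [9].

Section 2 treats the sample ratio and a simple example. The main theorem is stated in Section 3 and proved in Section 4.

## 2. LMSV models: the sample ratio and a simple example

The following condition is assumed throughout.

**(A)** The sequences $\{z_t\}$ and $\{\varepsilon_t\}$ are iid and mutually independent, with mean zero and variance one. Moreover $E\varepsilon_0^4<\infty$, and $Ee^{uz_0}<\infty$ for every real $u$.

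Put $D=2\beta-1\in(0,1)$. Fix a rectangle $\Theta=[\mu_1,\mu_2]\times[\sigma_1,\sigma_2]$ with nonempty interior and $\sigma_1>0$. For a known filter $b$, the minimax risk is

$$R_n(b)=\inf_T\sup_{(\mu,\sigma)\in\Theta}E\{T(y_1,\dots,y_n)-SR\}^2.$$

For a sequence $c$ write $\hat c(\lambda)=\sum c_je^{\mathrm ij\lambda}$, $\Gamma_c(h)=\sum c_jc_{j+h}$ and $\|c\|_{(s)}=\|\hat c\|_{(s)}=\sum(1+|j|)^s|c_j|$. Integrals without limits are taken with respect to $d\lambda/2\pi$ on $[-\pi,\pi]$. Constants may change from line to line and do not depend on $n$ or on $(\mu,\sigma)\in\Theta$.

**Lemma 1.** *Let $c$ be summable, and put $X_t=\sum c_jr_{t-j}$, $T=n^{-1}\sum_{t=1}^nX_tX_{t+\ell}$ and $\bar V_j=n^{-1}\sum_{t=1}^nv_{t-j}^2$. With constants independent of $c$ and $\ell$:*

(a) $EX_t^4\le C\|c\|_2^4$.

(b) *$E(T\mid v)=\sigma^2\sum_jc_jc_{j+\ell}\bar V_j$, and*
$$E\operatorname{var}(T\mid v)\le \frac Cn\sum_{|h|<n}\Gamma_c(h)^2\le \frac Cn\int|\hat c|^4.$$

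(c) *$\operatorname{var}\bar V_j\le Cn^{-D}$, and $|\operatorname{cov}(\bar V_j,\bar V_{j'})|\le C|j-j'|^{-D}$ if $|j-j'|\ge2n$.*

*Proof.* Let $\mathcal K(u)=\log Ee^{uz_0}$. On bounded sets $|\mathcal K(u)|\le Cu^2$ and $|\mathcal K(u+u')-\mathcal K(u)-\mathcal K(u')|\le C|uu'|$. Hence $v_0$ and $1/v_0$ have all moments, and for $k\ge0$
$$|\log Ev_0^2v_k^2|\le C\sum_i|a_ia_{i+k}|\le C(1+k)^{-D}.$$
This gives (c).

Given $v$, the $r_t$ are independent and centered. So $E(X_t^4\mid v)\le C(\sum c_j^2v_{t-j}^2)^2$, which gives (a). Finally, $T=\sum\alpha_{ii'}r_ir_{i'}$ with $\alpha_{ii'}=n^{-1}\sum_tc_{t-i}c_{t+\ell-i'}$. The conditional mean is the diagonal part, and
$$E\operatorname{var}(T\mid v)\le C\sum\alpha_{ii'}^2=Cn^{-2}\sum_{t,t'=1}^n\Gamma_c(t-t')^2.\qquad\square$$

Part (c) implies that, for $M\ge2n$,

$$\operatorname{var}\Big(\frac1K\sum_{k=1}^K\bar V_{j+kM}\Big)\le C\Big\{\frac1{Kn^D}+\frac1{(KM)^D}\Big\}.\tag{2.1}$$

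The sample mean $\bar y$ satisfies $E(\bar y-\mu)^4=O(n^{-2})$ by (a). Given an estimator $\tilde\sigma^2$, we project $\bar y$ and $\tilde\sigma^2$ onto their parameter intervals and substitute them in (1.2). This yields

$$R_n(b)\le C\Big\{\sup_\Theta E(\tilde\sigma^2-\sigma^2)^2+n^{-1}\Big\}.\tag{2.2}$$

The sample Sharpe ratio, projected in this way, takes $\tilde\sigma^2$ to be the sample variance divided by $\|b\|_2^2$. By Lemma 1 its risk is $O(n^{-D})$. Since $\bar V_j-\bar V_0=O(|j|/n)$ in $L^2$, dominated convergence also gives
$$n^{D/2}(\tilde\sigma^2-\sigma^2)=\sigma^2n^{D/2}(\bar V_0-1)+o_p(1).$$
The right side does not involve $b$ and has a nondegenerate normal limit; see [5, (2.2)] and [6]. So the rate of the sample ratio is $n^{\beta-1/2}$ for every filter when $\mu\ne r_f$. (The norming $n^{\beta-3/2}$ printed in [5, (3.5)] should be read as in [5, (2.3)].)

To see how one can do better, take $\mu=0$, $M\ge 3n$ and the invertible filter
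$$\sum b_j\zeta^j=1+\frac{1+\zeta}{4K}\sum_{k=1}^K\zeta^{kM}.$$
Only the $K$ echoes contribute to the products $b_jb_{j+1}$. By Lemma 1 and (2.1), the statistic $16Kn^{-1}\sum_{t=1}^n y_ty_{t+1}$ is unbiased for $\sigma^2$, with variance of order at most
$$K^2n^{-1}+K^{-1}n^{-D}+(KM)^{-D}.$$
For $K\asymp n^{(1-D)/3}$ and large $M$ this is $n^{-(1+2D)/3}$, which is much smaller than $n^{-D}$. Here the filter depends on $n$. In the next section it is fixed.

## 3. Optimal rates for linear processes of LMSV models

The lower bounds require some regularity.

**(B)** The variable $z_0$ has an absolutely continuous density with finite Fisher information. For some $c,\lambda_0>0$ we have $|\hat a(\lambda)|\ge c|\lambda|^{\beta-1}$ almost everywhere on $|\lambda|\le\lambda_0$. The variable $\varepsilon_0$ has a positive $C^2$ density $q$. With
$$\varphi=q'/q,\qquad\chi=q''/q,\qquad\tau(x)=\frac1{q(x)}\int_x^\infty uq(u)\,du,$$
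the variables $\varphi(\varepsilon_0)$, $\varepsilon_0\varphi(\varepsilon_0)$, $\chi(\varepsilon_0)$ and $\tau(\varepsilon_0)$ are square integrable.

For example, (A) and (B) hold when $x_t$ is a Gaussian fractional ARIMA process and $\varepsilon_0$ is normal, or standardized Student with more than four degrees of freedom.

For $s\ge0$ and $0<p\le2$, let $\mathcal B(s,p)$ be the class of causal filters with
$$\|b\|_{(s)}<\infty,\qquad\int|\hat b|^{-2p}<\infty.$$
Every invertible filter with $\|b\|_{(s)}<\infty$ belongs to $\mathcal B(s,2)$. Define

$$\kappa=\kappa(s,p)=\max\Big\{D,\ \frac{D(1+pD)}{D+pD+2ps}\Big\}.\tag{3.1}$$

Then $\kappa<1$, and $\kappa>D$ exactly when $ps<1-\beta$.

**Theorem.** *Consider the model (1.1)–(1.2) with a known filter, and assume (A).*

(i) *If (B) holds, then every causal filter satisfies*
$$\sum_n\frac1{n^2R_n(b)}<\infty\qquad\text{and}\qquad\frac{nR_n(b)}{\log n}\to\infty.$$
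*Conversely, let $L_n>0$ be nondecreasing with $\sum1/(nL_n)<\infty$, and let $s\ge0$. Then there is a causal filter with $\|b\|_{(s)}<\infty$ and $R_n(b)=O(L_n/n)$.*

(ii) *If (B) holds, then every $b\in\mathcal B(s,p)$ satisfies*
$$R_n(b)\ge c_b\,n^{-\kappa}$$
*for some $c_b>0$. Conversely, if $ps<1-\beta$, there is $b\in\mathcal B(s,p)$ with*
$$R_n(b)=O(n^{-\kappa}\log^{10}n).$$
*For $p=2$ such filters are dense, in the norm $\|\cdot\|_{(s)}$, among the invertible filters for which this norm is finite.*

(iii) *There is a two-sided filter with $R_n(b)=O(1/n)$.*

By part (i), a risk of order $(\log n)^{1+\epsilon}/n$ occurs in Ho's model, while under (B) a risk of order $(\log n)(\log\log n)/n$ does not. Part (iii) shows that the obstruction to the $\sqrt n$ rate is causality.

By part (ii), under (B) the sample Sharpe ratio is rate optimal for every filter in $\mathcal B(s,p)$ if and only if $ps\ge1-\beta$. This covers all causal ARMA filters, invertible or not. For invertible filters the threshold is $\sum j^{(1-\beta)/2}|b_j|<\infty$. With summability alone, the best exponent for invertible filters is $\kappa(0,2)=(4\beta-1)/3$. It stays above $1/3$ as $\beta\downarrow1/2$, while the exponent $D$ tends to zero.

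The improved estimators use the filter, but not the laws of $z_0$ and $\varepsilon_0$. Knowledge of the filter is essential. Every open set of causal filters contains a finite one, so under (B) no estimator beats the order $n^{-D}$ uniformly over such a set. We do not know the best power of the logarithm in (ii).

Our examples are built for the purpose, but along subsequences their behavior is typical in the sense of Baire.

**Corollary.** *Assume (A) and $0\le s<(1-\beta)/2$. Outside a meagre subset of the invertible filters with $\|b\|_{(s)}<\infty$, we have $\liminf_n n^{\kappa(s,2)-\epsilon}R_n(b)=0$ for every $\epsilon>0$.*

## 4. Proof of the Theorem

### 4.1. A lower bound for every causal filter

Put $f=|\hat b|^2$. Since $\hat b$ is a nonzero function in the Hardy space $H^\infty$, the function $\log f$ is integrable [11, Chapter 17]. In particular $f>0$ almost everywhere.

**Proposition 1.** *Assume (B), and let $b$ be causal. For all integers $N\ge n\ge1$,*

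$$\frac1{R_n(b)}\le C\Big\{N^D+n\int\Big(\frac\rho{\rho+f}\Big)^2\Big\},\qquad\rho=\Big(\frac nN\Big)^D\Big(\sum_{j\ge N}|b_j|\Big)^2,\tag{4.1}$$

*where $C$ does not depend on $N$ or $n$.*

The idea is to absorb a change of $\sigma$ into the latent volatility on the dates that matter most, and into the $\varepsilon_t$ on the remaining dates. Lemmas 2 and 3 bound the cost of the second operation, and Lemma 4 selects the dates. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{S_\nu}$ for the Schatten norms.

**Lemma 2.** *Let $\varepsilon$ be a finite vector of independent copies of $\varepsilon_0$, let $P$ be an orthogonal projection, and let $H=\operatorname{diag}(h_l)\ge0$. Suppose that $\Psi=\Psi\circ P$ is smooth with bounded derivatives and that $|\Psi|\le1$. Then*
$$\Big|E\sum_lh_l\varepsilon_l\,\partial_l\Psi(\varepsilon)\Big|\le C\|PHP\|_{S_2},$$
*where $C$ depends only on $q$.*

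*Proof.* Write $\varphi_i=\varphi(\varepsilon_i)$, and similarly for $\chi$ and $\tau$. The variables $\varepsilon_i$, $\varphi_i$, $\chi_i$, $1+\varepsilon_i\varphi_i$ and $\bar\tau_i=\tau_i-1$ are centered and square integrable. Since $(\tau q)'=-xq$ and $\nabla^2\Psi=P(\nabla^2\Psi)P$,
$$E\varepsilon_l\partial_l\Psi=E\tau_l\partial_l^2\Psi=\sum_{i,j}P_{il}P_{jl}E\tau_l\partial_i\partial_j\Psi.$$
Two integrations by parts show that the expectation in the lemma equals $E\Psi Z$, where
$$\begin{aligned}Z={}&-\sum_lh_lP_{ll}^2(1+\varepsilon_l\varphi_l)-2\sum_{i\ne l}h_lP_{ll}P_{il}\,\varepsilon_l\varphi_i\\&+\sum_{i\ne l}h_lP_{il}^2\,\bar\tau_l\chi_i+\sum_{i,j,l\ \mathrm{distinct}}h_lP_{il}P_{jl}\,\bar\tau_l\varphi_i\varphi_j\\&+\sum_i\chi_i\sum_{l\ne i}h_lP_{il}^2+\sum_{i\ne j}\varphi_i\varphi_j\sum_{l\ne i,j}h_lP_{il}P_{jl}.\end{aligned}$$
Each of these six sums is a multilinear form in centered functions of distinct coordinates. Its second moment is therefore at most a constant times the sum of its squared coefficients.

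For the first four sums this gives a multiple of
$$\Delta=\sum_{i,j,l}h_l^2P_{il}^2P_{jl}^2=\sum_lh_l^2P_{ll}^2.$$
In the last two, the coefficients are the entries $(PHP)_{ij}$ with the terms $l\in\{i,j\}$ removed. They contribute at most $C(\|PHP\|_{S_2}^2+\Delta)$. Finally, since $H\ge0$,
$$\Delta\le\sum_{l,l'}h_lh_{l'}P_{ll'}^2=\|PHP\|_{S_2}^2.\qquad\square$$

**Lemma 3.** *Let $V=\operatorname{diag}(v_i)$ on a finite set of dates. Let $Q$ be a nonrandom orthogonal projection, and let $P$ be the orthogonal projection onto the range of $VQ$. For nonrandom diagonal $H\ge0$,*
$$E\|PHP\|_{S_2}^2\le(Ev_0^8\,Ev_0^{-8})^{1/2}\|QHQ\|_{S_2}^2.$$

*Proof.* We have $P=VQV^{-1}P$, and $V$ commutes with $H$. Hence
$$\|PHP\|_{S_2}^2=\|H^{1/2}P\|_{S_4}^4\le\|VH^{1/2}QV^{-1}\|_{S_4}^4.$$
By the singular value decomposition, $H^{1/2}Q=X_1X_2^\top$ with
$$\|X_1\|_{S_8}^8=\|X_2\|_{S_8}^8=\|H^{1/2}Q\|_{S_4}^4=\|QHQ\|_{S_2}^2.$$
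Hölder's inequality gives $\|PHP\|_{S_2}^2\le\|VX_1\|_{S_8}^4\|V^{-1}X_2\|_{S_8}^4$.

The Lieb–Thirring inequality [2, Section IX.2] states that $\operatorname{tr}(VSV)^4\le\operatorname{tr}(V^4S^4V^4)$ for positive semidefinite $V$ and $S$. Therefore $E\|VX_1\|_{S_8}^8\le Ev_0^8\,\|X_1\|_{S_8}^8$, and likewise for $V^{-1}X_2$. The Cauchy–Schwarz inequality completes the proof. $\square$

Let $B$ be the matrix $(b_{t-i})$ with $1\le t\le n$ and $i\le n$. Put $\mathcal D(g)=\int|\lambda|^{1-D}|\hat g|^2$.

**Lemma 4.** *There is a finitely supported $g:\mathbb Z\to[0,1]$ with*
$$\mathcal D(g)\le CN^D,\qquad\|B\operatorname{diag}(1-g)B^\top\|\le4\rho.$$

*Proof.* Put $K=(N/n)^D$ and $t_N=\sum_{j\ge N}|b_j|$. Divide the dates $i\le-N$ into the blocks $(-N-(l+1)n,-N-ln]$, $l\ge0$. The columns of $B$ in block $l$ form a matrix of norm at most
$$\delta_l=\sum_{N+ln<j<N+(l+2)n}|b_j|,$$
and $\sum\delta_l\le2t_N$. Call block $l$ heavy if $\delta_l>2t_N/K$. There are at most $K$ heavy blocks, and the other blocks satisfy $\sum\delta_l^2\le4t_N^2/K=4\rho$.

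Let $\mathcal H$ be the union of the heavy blocks, and define
$$g_1=\Big(1-\frac{\operatorname{dist}(\cdot,[-N,N])}N\Big)_+,\qquad g_2=\Big(1-\frac{\operatorname{dist}(\cdot,\mathcal H)}n\Big)_+,\qquad g=g_1+(1-g_1)g_2,$$
with $g_2=0$ if $\mathcal H$ is empty. Then $g=1$ on $[-N,n]\cup\mathcal H$, which proves the bound on the norm.

Suppose that $|h|\le1$, that $h$ is supported on $S$ dates, and that its increments are at most $2/L$ in absolute value. Then $\int|\hat h|^2\le S$ and $\int\lambda^2|\hat h|^2\le CS/L^2$. Hölder's inequality gives $\mathcal D(h)\le CSL^{D-1}$. For $g_1$ we may take $(S,L)=(4N+1,N)$, and for $(1-g_1)g_2$ we may take $(3Kn,n)$. Both give $CN^D$. $\square$

*Proof of Proposition 1.* Let $I$ denote the expression in braces in (4.1), and let $Y=\sigma^{-1}(y_t-\mu)_{t=1}^n$. The law of $Y$ does not depend on $(\mu,\sigma)$. We claim that

$$|E\langle Y,\nabla F(Y)\rangle|\le C\sqrt I\qquad\text{for all }F\in C_c^\infty(\mathbb R^n)\text{ with }|F|\le1.\tag{4.2}$$

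Let $B_m$ consist of the columns $-m\le i\le n$ of $B$. Put $Y_m=B_mV\varepsilon$, $\Psi=F(Y_m)$ and $W_i=\varepsilon_i\,\partial\Psi/\partial\varepsilon_i$. Then
$$\langle Y_m,\nabla F(Y_m)\rangle=\sum_iW_i,\qquad\frac{\partial\Psi}{\partial z_j}=\sum_ia_{i-j}W_i.$$
Take $g$ from Lemma 4 and put $h=1-g$. Define real sequences $u,u^*\in\ell^2$ by
$$\hat u=\frac{\hat g}{\hat a}\,1_{\{|\lambda|\le\lambda_0\}},\qquad\hat u^*=\hat g\,1_{\{|\lambda|>\lambda_0\}}.$$
By (B),
$$1=a*u+u^*+h,\qquad\|u\|_2^2+\|u^*\|_2^2\le C\mathcal D(g)\le CN^D.$$
We split $\sum W_i$ accordingly.

Let $\varphi_z$ be the logarithmic derivative of the density of $z_0$. Integration by parts gives
$$E\sum_i(a*u)_iW_i=-E\Psi\sum_ju_j\varphi_z(z_j),\qquad E\sum_iu_i^*W_i=-E\Psi\sum_iu_i^*(1+\varepsilon_i\varphi_i).$$
The first identity holds for finitely supported $u$, and extends to $\ell^2$ by continuity because $a\in\ell^2$ and the sum over $i$ is finite. Both expressions are $O(N^{D/2})$.

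For the third part, note that $G=BB^\top$ is the Toeplitz matrix of $f$ and is positive definite. So is $G_m=B_mB_m^\top$ for large $m$. Put $Q=B_m^\top G_m^{-1}B_m$ and $H=\operatorname{diag}(h_i)$. Given $v$, the function $\Psi$ depends only on the projection of $\varepsilon$ onto the range of $VQ$. Lemmas 2 and 3 give
$$\Big|E\sum_ih_iW_i\Big|^2\le C\|QHQ\|_{S_2}^2=C\|G_m^{-1/2}B_mHB_m^\top G_m^{-1/2}\|_{S_2}^2.$$
The last matrix is positive semidefinite, and is bounded above both by the identity and by $4\rho G_m^{-1}$. By Weyl's monotonicity theorem, its ordered eigenvalues are at most the corresponding numbers $\min(1,4\rho/\xi)$, where $\xi$ runs through the eigenvalues of $G_m$.

Now let $m\to\infty$, so that $Y_m\to Y$ in $L^2$ and $G_m\to G$. Let $\xi_i$ be the eigenvalues of $G$, with orthonormal eigenvectors $e_i$. Then $\xi_i=\int f|\hat e_i|^2$ and $\sum_i|\hat e_i(\lambda)|^2=n$. Jensen's inequality yields
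$$\sum_i\min\Big(1,\frac{4\rho}{\xi_i}\Big)^2\le25\sum_i\Big(\frac\rho{\rho+\xi_i}\Big)^2\le25n\int\Big(\frac\rho{\rho+f}\Big)^2.$$
This proves (4.2).

Applying (4.2) to $F(e^\theta\,\cdot)$ shows that $|\frac d{d\theta}EF(e^\theta Y)|\le C\sqrt I$. Hence the laws of the sample at $(\mu,\sigma)$ and $(\mu,\sigma e^\theta)$ are within $C|\theta|\sqrt I$ in total variation. Take $\mu\ne r_f$, $\sigma=\sigma_1$ and $\theta=cI^{-1/2}$ with $c$ small. Since $I\ge1$, both points lie in $\Theta$. The distance is at most $1/2$, and the two Sharpe ratios differ by at least a constant times $\theta$. Le Cam's two-point bound gives $R_n(b)\ge c'/I$. $\square$

*Proof of the lower bounds in (i) and (ii).* For (i), fix $1<\gamma<1/D$, and put $N=\lceil n^\gamma\rceil$ and $\theta=D(\gamma-1)$. Then $\rho\le\|b\|_1^2n^{-\theta}$, so
$$\frac1{nR_n(b)}\le C\omega_n,\qquad\omega_n=n^{\gamma D-1}+\int\big(1+n^\theta f/\|b\|_1^2\big)^{-2}.$$
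For $x>0$ we have $\sum_nn^{-1}(1+n^\theta x)^{-2}\le C(1+\log^+(1/x))$. The integrability of $\log f$ therefore gives $\sum\omega_n/n<\infty$. As $\omega_n$ decreases,
$$\omega_n\log n\le C\sum_{\sqrt n\le j\le n}\frac{\omega_j}j\to0.$$

For (ii), take $N=\lceil n^\gamma\rceil$ with $\gamma=\kappa/D\ge1$. Then $\rho\le Cn^{D-\gamma(D+2s)}$. Since $p\le2$, the integral in (4.1) is at most $\rho^p\int f^{-p}$. By (3.1), $n\rho^p\le Cn^\kappa$, and also $N^D\le Cn^\kappa$. $\square$

### 4.2. Construction of causal filters

We place one group of echoes in each of a sequence of disjoint frequency bands. The $m$th group serves the sample sizes $6\ell_m\le n<6\ell_{m+1}$.

Let $\Omega$ be the transfer function of a causal filter, smooth on $(0,\pi)$ and with $\|\Omega\|_{(s)}<\infty$. For all large $m$, suppose we are given:

- disjoint open intervals $J_m\subset(0,\pi)$, of lengths $w_m$;
- powers of two $\ell_m$ and $K_m$, and integers $M_m$;
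- numbers $\eta_m\in(0,1/8]$ and $\Lambda_m$.

We require that, for some constants $A,\epsilon>0$,

$$2\ell_m\le\ell_{m+1}\le\ell_m^2,\quad M_m\ge12\ell_{m+1},\quad K_m+\eta_m^{-1}\le\ell_m^A,\quad w_m^{-1}\le\Lambda_m\le\ell_m^{1-\epsilon},\tag{4.3}$$

$$|\Omega|\ge\ell_m^{-A}\quad\text{and}\quad|\Omega^{(\nu)}|\le C_\nu\Lambda_m^\nu|\Omega|\quad\text{on }J_m,\text{ for all }\nu\ge1,\tag{4.4}$$

$$\sum_m\eta_mK_m^{1/2}(K_mM_m)^s\,w_m\Lambda_m\sup_{J_m}|\Omega|<\infty.\tag{4.5}$$

**Proposition 2.** *Under (4.3)–(4.5) there are causal filters $b$, with $\|\hat b-\Omega\|_{(s)}$ arbitrarily small, that have the following properties. First, $\hat b=\Omega U$ with $U\in H^\infty$ and $|U-1|\le1/2$. Second, for large $m$ and $6\ell_m\le n<6\ell_{m+1}$,*

$$R_n(b)\le C\Big\{\frac1{nw_m\eta_m^4}+\frac1{K_mn^D}+\frac1{(K_mM_m)^D}\Big\}.\tag{4.6}$$

*Proof.* Call a quantity *negligible* if it is $O(\ell_m^{-\nu})$ for every $\nu$. Suppose that a smooth function $h$ vanishes outside $\pm J_m$ and satisfies $|h^{(\nu)}|\le C_\nu h^*\Lambda_m^\nu$ for all $\nu\ge0$. Integration by parts bounds its Fourier coefficients:

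$$|h_j|\le C_\nu h^*w_m(1+|j|/\Lambda_m)^{-\nu}.\tag{4.7}$$

Thus $\|h\|_{(s')}\le C_{s'}h^*w_m\Lambda_m^{1+s'}$ for every $s'\ge0$. If $h^*$ is at most a fixed power of $\ell_m$, then $\sum_{|j|\ge\ell_m/2}|h_j|$ is negligible.

*The filter.* Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$. Let $\psi_m$ be its affine copy on $J_m$, extended by zero and then evenly. For $K$ a power of two, the Rudin–Shapiro signs $\varsigma_k=\pm1$ satisfy $|\sum_{k=1}^K\varsigma_ke^{\mathrm ik\lambda}|\le\sqrt{2K}$; see [10]. Put
$$\mathcal E_m(\lambda)=\eta_m(1+e^{\mathrm i\ell_m\lambda})K_m^{-1/2}\sum_{k=1}^{K_m}\varsigma_ke^{\mathrm ikM_m\lambda},\qquad S=\sum_{m\ge m_0}\psi_m\mathcal E_m.$$
The bands are disjoint, so $|S|\le3/8$.

Let $S_-$ be the part of the Fourier series of $S$ with indices $-j\le0$. By (4.3) and (4.7), its coefficient at $-j$ is at most
$$C_\nu\sum_{m\ge m_0}\ell_m^A(\ell_m+j)^{-\epsilon\nu}$$
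in absolute value, for every $\nu$. Hence $S_-$ is smooth, and $\|S_-\|_{(s)}\to0$ as $m_0\to\infty$. For large $m_0$, the function $U=1+S-S_-$ belongs to $H^\infty$, has real coefficients and satisfies $|U-1|\le1/2$.

Define $\hat b=\Omega U$. By (4.4), (4.7) and $\Lambda_m\le M_m$, the norm $\|\Omega\psi_m\mathcal E_m\|_{(s)}$ is at most a constant times the $m$th term of (4.5). Since $\|\cdot\|_{(s)}$ is submultiplicative,
$$\|\hat b-\Omega\|_{(s)}\le\|\Omega\|_{(s)}\|S_-\|_{(s)}+\sum_{m\ge m_0}\|\Omega\psi_m\mathcal E_m\|_{(s)}\to0\qquad(m_0\to\infty).$$
We now fix $m_0$.

*The estimator.* Take $m$ large, and drop it from $\ell,K,M,w,\eta$. Let $\phi$, $c^0$ and $c^1$ be the Fourier coefficients of
$$\psi_m/\Omega,\qquad\psi_m(1-S_-),\qquad\psi_m^2,$$
respectively, each set to zero for $|j|\ge\ell/2$. By (4.4) and (4.7), all three truncation errors are negligible in $\ell^1$. Put
$$Y_t=\sum_j\phi_jy_{t-j},\qquad T=\frac1{n-3\ell}\sum_{t=\ell+1}^{n-2\ell}Y_tY_{t+\ell}.$$
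The statistic $T$ uses only $y_1,\dots,y_n$, and $n-3\ell\ge n/2$.

Define $c$ by $\hat c=\hat c^0+\hat c^1\mathcal E_m$, and let $X_t=\sum c_jr_{t-j}$. We have the exact identity
$$(\psi_m/\Omega)\,\hat b=\psi_mU=\psi_m(1-S_-)+\psi_m^2\mathcal E_m.$$
So $\hat\phi\hat b-\hat c$ is uniformly negligible. The sum $\sum\phi_j$ is also negligible, because $\psi_m(0)=0$. By Lemma 1(a), replacing $Y$ by $X$ changes $T$ by a negligible amount in $L^2$. We make this replacement. Since $\hat c$ is within a negligible distance of $\psi_mU$, we have $\int|\hat c|^4\le Cw$.

The sequence $c$ consists of disjoint pulses of radius less than $\ell/2$, centered at $0$, $kM$ and $kM+\ell$. The shift by $\ell$ overlaps only the two pulses with the same $k$, and these carry the same sign. Therefore
$$c_jc_{j+\ell}=\frac{\eta^2}K\sum_{k=1}^K(c^1_{j-kM})^2,\qquad\Gamma_c(\ell)=\eta^2\|c^1\|_2^2\asymp\eta^2w.$$

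Take $\tilde\sigma^2=T/\Gamma_c(\ell)$. By Lemma 1(b),
$$E\operatorname{var}(\tilde\sigma^2\mid v)\le\frac C{nw\eta^4}.$$
Moreover $E(\tilde\sigma^2\mid v)/\sigma^2$ is a convex combination of averages of the type in (2.1), each with mean one, and $M\ge2n$. Minkowski's inequality and (2.1) give the last two terms of (4.6).

Both $n$ and $1/\Gamma_c(\ell)$ are bounded by powers of $\ell$, so the negligible errors contribute $O(1/n)$. Now (2.2) gives (4.6). $\square$

*Proof of the converse in (ii).* Put $\gamma=\kappa/D>1$ and $\ell_m=2^m$. Choose a power of two $K_m\asymp\ell_m^{D(\gamma-1)}$, and let $M_m=\lceil\ell_m^\gamma/K_m\rceil$. Then $M_m/\ell_m\to\infty$, and the last two terms of (4.6) are $O(n^{-\kappa})$. By (3.1), $p\{D(\gamma-1)+2\gamma s\}=1-\kappa$. Thus

$$K_m^{1/2}(K_mM_m)^s\asymp\ell_m^{(1-\kappa)/(2p)}.\tag{4.8}$$

In both cases below we take $\Lambda_m=1/w_m$.

For $p=2$, let $\Omega$ come from any finite invertible filter, and take
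$$J_m=\Big(\frac1{m+1},\frac1m\Big),\qquad\eta_m=m^{-2}\ell_m^{-(1-\kappa)/4}.$$
Conditions (4.3) and (4.4) hold, and the terms of (4.5) are $O(m^{-2})$. The first term of (4.6) is $O(m^{10}\ell_m^{-\kappa})$, as required. The resulting filter is invertible because $U$ is bounded away from zero in the disc. Finite invertible filters are dense among the invertible filters with $\|b\|_{(s)}<\infty$, which proves the density assertion.

For $p<2$, take $\eta_m=1/8$ and $J_m=(\lambda_{m+1},\lambda_m)$, where $\lambda_m=m^{-10}\ell_m^{\kappa-1}$. Then $w_m\asymp\lambda_m\asymp\lambda_{m+1}$, and (4.3) holds. With $\zeta=e^{\mathrm i\lambda}$, let
$$\Omega=(1-\zeta)^{1/(2p)}\Big(\log\frac4{1-\zeta}\Big)^{1/p}.$$
This function is analytic and zero-free in $\{|\zeta|<2\}\setminus[1,2)$, and $\int|\Omega|^{-2p}<\infty$. Cauchy's formula, with the contour moved onto the slit, shows that its coefficients are $O(j^{-1-\alpha})$ for every $0<\alpha<1/(2p)$. Since $ps<1/2$, we get $\|\Omega\|_{(s)}<\infty$.

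Cauchy's estimates on discs of radius $c\lambda$ about $e^{\mathrm i\lambda}$ give $|\Omega^{(\nu)}|\le C_\nu\lambda^{-\nu}|\Omega|$. On $J_m$ we have
$$|\Omega|\asymp m^{-4/p}\ell_m^{-(1-\kappa)/(2p)}.$$
So (4.4) holds, and (4.5) follows from (4.8). The filter lies in $\mathcal B(s,p)$ because $|U|\ge1/2$. The first term of (4.6) is again $O(m^{10}\ell_m^{-\kappa})$. $\square$

*Proof of the converse in (i).* Put $\ell_m=2^{2^m}$ and $u_m=1/L_{\ell_m}$ for $m\ge1$. Summing $1/(nL_n)$ over $\ell_{m-1}<n\le\ell_m$ shows that $\sum2^mu_m<\infty$. Define
$$\lambda_m=\sum_{k\ge m}(3/2)^{k-m}u_k+\sum_{1\le k<m}4^{k-m}u_k.$$
Then
$$\lambda_m\ge u_m,\qquad\frac32\le\frac{\lambda_m}{\lambda_{m+1}}\le4,\qquad\sum2^m\lambda_m\le5\sum2^ku_k<\infty.$$
Take $J_m=(\lambda_{m+1},\lambda_m)$, so that $w_m\ge\lambda_m/3\ge c4^{-m}$. Take also
$$\Lambda_m=w_m^{-2},\qquad\eta_m=1/8,\qquad K_m=\ell_{m+1},\qquad M_m=12\lceil\ell_{m+1}^{1/D}\rceil.$$
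Condition (4.3) holds for large $m$.

For a constant $A_0>0$, let
$$\Omega=\prod_{k\ge1}(1+\lambda_k\omega)^{-A_02^k},\qquad\omega=\frac{1+\zeta}{1-\zeta}.$$
Since $\operatorname{Re}\omega>0$ in the disc and $\sum2^k\lambda_k<\infty$, the product converges to a function in $H^\infty$ with real coefficients. On the circle $\omega=\mathrm i\cot(\lambda/2)$, and
$$\log\frac1{|\Omega|}=\frac{A_0}2\sum_k2^k\log\{1+\lambda_k^2\cot^2(\lambda/2)\}.$$

For large $m$ we have $1\le\lambda_m\cot(\lambda/2)\le8$ on the closure of $J_m$. The term $k=m$ then gives $|\Omega|\le\ell_m^{-A_0/2}$ there. The whole sum is at most
$$\sum_{k\le m}2^k\log(1+64\cdot16^{m-k})+64\sum_{k>m}2^k(4/9)^{k-m}=O(2^m).$$
Hence $|\Omega|\ge\ell_m^{-A}$ on $J_m$ for some $A$.

Each derivative of $\log\Omega$ with respect to $\omega$ is bounded on $\operatorname{Re}\omega\ge0$. Also $|d^\nu\omega/d\lambda^\nu|\le C_\nu|\lambda|^{-2\nu}$ for $\nu\ge1$. The chain rule gives
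$$|\Omega^{(\nu)}|\le C_\nu|\lambda|^{-2\nu}|\Omega|.$$
This completes (4.4). It also shows that $\Omega$ and all its derivatives tend to zero as $\lambda\to0$. So $\Omega$ is smooth on the whole circle, and $\|\Omega\|_{(s)}<\infty$.

The terms of (4.5) are at most $C4^m\ell_m^{1+2s(1+1/D)-A_0/2}$, which is summable for large $A_0$. Finally, for $6\ell_m\le n<6\ell_{m+1}$, the bound (4.6) gives
$$R_n(b)\le C\Big(\frac{L_{\ell_m}}n+\frac1{\ell_{m+1}}\Big)\le C\frac{L_n}n.\qquad\square$$

*Proof of the Corollary.* The invertible filters with $\|b\|_{(s)}<\infty$ form an open subset of a Banach space. Let $\mathcal U_k$ consist of those $b$ for which, for some $n\ge k$, a bounded continuous estimator has maximal risk less than $n^{-\kappa(s,2)+1/k}$. The risk of such an estimator is jointly continuous in $(b,\mu,\sigma)$, and $\Theta$ is compact. So $\mathcal U_k$ is open. It is dense by part (ii), because the estimators constructed above are bounded and continuous. Every $b\in\bigcap_k\mathcal U_k$ has the stated property. $\square$

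### 4.3. Two-sided filters

Without causality the transfer function may vanish on a set of positive measure. This allows the same two bands to be used at every scale.

*Proof of (iii).* Fix an integer $A>2(1+1/D)$ and a large even integer $\ell_1$. Put
$$\ell_{m+1}=\ell_m^A,\qquad K_m=\ell_{m+1},\qquad M_m=12\lceil\ell_{m+1}^{1/D}\rceil.$$
Let $\psi,\psi^*:\mathbb R\to[0,1]$ be smooth, even and supported in $[-1,1]$, with $\psi\not\equiv0$ and $\psi^*=1$ on the support of $\psi$. In this proof $\psi_m$ denotes the function of period $2\pi/M_m$ that equals $\psi(K_mM_m\lambda)$ for $|\lambda|\le\pi/M_m$. Define $\psi_m^*$ in the same way. Since the Fourier transform of $\psi$ is a Schwartz function,
$$\psi_m=\sum_{k\in\mathbb Z}e_{m,k}e^{\mathrm ikM_m\lambda},\qquad\sum_k|e_{m,k}|\le C,\qquad|e_{m,k}|\le\frac C{K_m},\qquad\sum_ke_{m,k}^2\asymp\frac1{K_m}.$$

Let $\Pi_0$ and $\Pi_1$ be nonzero smooth even functions on the circle, with values in $[0,1]$ and with disjoint supports not containing $0$. Write $\Pi_m=\Pi_{m\bmod2}$, and define
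$$\hat b=\sum_{m\ge1}\ell_m^{-1}\Pi_m\psi_m,\qquad\Xi_m=\Pi_m\prod_{k<m,\ k\equiv m\ (\mathrm{mod}\ 2)}(1-\psi_k^*).$$
The sequence $b$ is real, nonzero and summable.

The support of $\psi_k^*$ has normalized measure at most $1/K_k$. So $\int(\Xi_m\Pi_m)^2\ge c>0$ for all $m$ if $\ell_1$ is large. Moreover
$$\sum_{k\le m-2}K_kM_k\le C\ell_{m-1}^{1+1/D}\le C\ell_m^{1/2}.$$
By Leibniz's rule, the $\nu$th derivatives of $\Xi_m$ and $\Xi_m\Pi_m$ are $O(\ell_m^{\nu/2})$. Their Fourier tails over $|j|\ge\ell_m/2$ are therefore negligible.

Multiplication by $\Xi_m$ removes all terms of $\hat b$ with index less than $m$, and also the term $m+1$. Hence, uniformly in $\lambda$,

$$\ell_mK_m^{1/2}\,\Xi_m\hat b=K_m^{1/2}\,\Xi_m\Pi_m\psi_m+O(\ell_{m+1}^{-1}).\tag{4.9}$$

Let $6\ell_m\le n<6\ell_{m+1}$. Let $\phi$ and $c^1$ be the Fourier coefficients of $\ell_mK_m^{1/2}\Xi_m$ and $\Xi_m\Pi_m$, set to zero for $|j|\ge\ell_m/2$. Put
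$$c_j=K_m^{1/2}\sum_ke_{m,k}c^1_{j-kM_m},$$
so that $\|c\|_2\asymp1$. With $Y_t=\sum\phi_jy_{t-j}$, take
$$\tilde\sigma^2=\frac1{\|c\|_2^2(n-2\ell_m)}\sum_{t=\ell_m+1}^{n-\ell_m}Y_t^2.$$
By (4.9), $\Xi_m(0)=0$ and Lemma 1(a), replacing $Y_t$ by $X_t=\sum c_jr_{t-j}$ changes $\tilde\sigma^2$ by $O(1/n)$ in $L^2$. We make this replacement.

Since $M_m>2n$, we have $\Gamma_c(h)=K_m(\sum_ke_{m,k}^2)\,\Gamma_{c^1}(h)$ for $|h|<n$. As $\hat c^1$ is bounded uniformly in $m$, Lemma 1(b) gives $E\operatorname{var}(\tilde\sigma^2\mid v)\le C/n$.

Finally, $E(\tilde\sigma^2\mid v)/\sigma^2$ is a convex combination of averages of the form $\sum_k\pi_k\bar V_{j+kM_m}$, where
$$\pi_k=\frac{e_{m,k}^2}{\sum_le_{m,l}^2}\le\frac C{K_m}.$$
Each average has mean one and, by Lemma 1(c), variance at most $C(K_m^{-1}+M_m^{-D})\le C/n$. By (2.2), $R_n(b)=O(1/n)$. $\square$
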